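# Exponential Lower Bounds for Active Set Algorithms That Drop Constraints Promptly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active set algorithms for linear programming that move from a vertex to another vertex of the face obtained by dropping the constraints with negative multipliers. A run is *$D$-prompt* if no constraint has a negative multiplier at more than $D$ consecutive vertices. We construct linear programs with $n$ variables, at most $3n$ constraints and $O(n)$-bit integer coefficients on which every $D$-prompt run from a specified vertex takes $2^{\Omega(n/(D\log^2 2D))}$ iterations, however its steps are chosen. An improving path of at most $2n$ edges leads from the same vertex to the optimum. The bound is exponential for fixed $D$ and superpolynomial for $D=o(n/\log^3 n)$. It applies in particular to the BottomTop algorithm, which optimizes exactly over the face at every iteration.

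We also analyze the Sequential Projection algorithm of Miller, which need not be prompt. From a suitable interior point it visits $2^n-1$ vertices of a linear image of the Klee–Minty cube. Its randomized version was claimed to be quasi-polynomial. With any fixed threshold, and with recursive calls that resume at the current vertex, it needs $2^{\Omega(n^{1/6})}$ expected iterations on instances with $2n$ constraints. This remains true if the projections are replaced by any other rule for moving within the face.

**Key words:** Linear Programming, Active Set Methods, Lower Bounds, Randomized Algorithms, Quadratic Programming

## 1 Introduction

This paper concerns the number of iterations that active set algorithms need to solve a linear program (LP)

$$\max\ c^Tx\quad\text{s.t.}\quad Ax\le b \tag{1}$$

with $n$ variables and $m$ constraints.

At a vertex that is not optimal, some active constraints have negative multipliers. The simplex method drops one of them and follows an edge. It is natural to drop them all and move through the face that this opens up. Miller's Sequential Projection (SP) algorithm [16] is built on this idea. That paper argues that edge-following is the main obstacle to fast combinatorial algorithms, and it states an expected bound of $n^{O(\log n)}$ for a randomized version (RSP) when $m=O(n)$. A strongly polynomial algorithm for LP has since been given by OpenAI (see [13] for an account and an improvement). It is not an active set method, and it does not tell us how much is gained by moving through faces.

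Since Klee and Minty [12], most lower bounds have treated one rule at a time. Examples include steepest edge [10], randomized rules [8, 9], and policy iteration, which makes many switches at once [6, 18]. Recent results cover whole families: shadow and steepest edge rules [3], coherent monotone paths [4], and rules that use only certain rankings of the improving edges [5]. Exponential bounds for all rules are known when a nonlinear convex function is maximized [2]. No such bound can hold for LP, because Kalai [11] showed that an improving path of $m^{O(\log n)}$ edges always leads to the optimum.

The closest earlier work is that of Schurr and Szabó [17] on two algorithms suggested by Kaibel. Both work in the face spanned by the improving edges. BottomTop jumps to its best vertex, and BottomAntipodal, which is defined on cubes, jumps to its opposite vertex. Schurr and Szabó proved exponential lower bounds for both, using abstract objective functions that need not come from an LP.

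Our main result (Theorem 1) is a lower bound on actual LPs for every algorithm that moves in this way and does not leave a negative multiplier unattended for long. The algorithm may know the whole instance, use unlimited time and memory, and go to any other vertex of the face. If no multiplier stays negative at more than $D$ consecutive vertices, then it needs $2^{\Omega(n/(D\log^2 2D))}$ iterations from our starting vertex. A good simplex path needs only $2n$. The range of $D$ in which the bound is superpolynomial is within a polylogarithmic factor of a natural limit: reaching $D/m\to\infty$ would give a superlinear lower bound on the monotone diameter of polytopes.

The SP algorithm can take back a dropped constraint after a step of length zero, so it needs a separate argument. We show that it is exponential on a linear image of the Klee–Minty cube (Theorem 2). We then show that RSP, with recursive calls that resume at the current vertex, is not quasi-polynomial, and that no other choice of steps within the face repairs it (Theorem 3).

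We use several earlier ideas. Our instances start from deformed products [1]. Blocking the high bits of a counter by slow gadgets that are continually reset goes back to Matoušek and Szabó [15] and Friedmann [7]; see also [8]. The new point is to do this against every timing that the algorithm might choose. Theorem 2 uses a change of metric in the spirit of [3, 10]. The recurrence behind Theorem 3 is of the kind used by Matoušek [14], and redundancy against a randomly chosen facet appears in [9]. For the Random-Facet simplex rule alone, [9] has a larger exponent than ours.

Section 2 fixes the model. Section 3 proves Theorems 1 and 2, and Section 4 treats randomization. Section 5 transfers the main bound to quadratic programming (QP).

## 2 Background theory and assumptions

Let $P=\{x:Ax\le b\}$ and let $A_i$ be row $i$ of $A$. For a set $W$ of constraints, put $H_W=\{x:A_ix=b_i,\ i\in W\}$ and $F_W=P\cap H_W$.

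A vertex $v$ is *nondegenerate* if its active set $\mathcal A(v)$ has exactly $n$ elements. Its *multipliers* are then determined by $c^T=\sum_{i\in\mathcal A(v)}\mu_iA_i$. Put
$$\mathcal A^-(v)=\{i\in\mathcal A(v):\mu_i<0\},\qquad \mathcal A^+(v)=\mathcal A(v)\setminus\mathcal A^-(v).$$
The edge obtained by dropping $i$ is improving exactly when $\mu_i<0$, and $v$ is optimal exactly when $\mathcal A^-(v)=\emptyset$.

**Assumption 1 (Nondegeneracy along the run)** *Every vertex visited is nondegenerate and has no zero multiplier.*

We will verify this assumption for all of our instances.

**Definition 1.** The *ascending face* of $v$ is $F^+(v)=F_{\mathcal A^+(v)}$. An *ascent step* moves from $v$ to any other vertex of $F^+(v)$. A *run* is a sequence $v_0,v_1,\dots$ of vertices, joined by ascent steps, that ends at an optimal vertex.

Every ascent step strictly increases the objective. We count one iteration per step, whatever it costs to compute.

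**Definition 2.** A run is *$D$-prompt* if $\mathcal A^-(v_t)\cap\dots\cap\mathcal A^-(v_{t+D})=\emptyset$ whenever these vertices exist.

Here are three examples.

1. BottomTop is 1-prompt, since at the best vertex of $F^+(v)$ only constraints of $\mathcal A^+(v)$ can have negative multipliers. In standard form, this algorithm adds every column with a favorable reduced cost, reoptimizes, and discards the nonbasic columns.
2. Any algorithm whose next vertex lies on none of the constraints of $\mathcal A^-(v)$ is 1-prompt.
3. Suppose each iteration examines some of the constraints, drops those among them that have negative multipliers, and reoptimizes over the resulting face. If every constraint is examined at least once in any $D$ consecutive iterations, the run is $D$-prompt.

The SP algorithm keeps a feasible point and a working set $W$, and it aims at the projection of the point onto $H_W\cap\{c^Tx=c_0\}$, where $c_0$ bounds the objective from above. Its direction is therefore

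$$d_W=\operatorname{argmin}\{\|d\|: c^Td=1,\ A_id=0\text{ for }i\in W\}. \tag{2}$$

It moves along $d_W$ until a constraint blocks, possibly at once, and adds one blocking constraint to $W$. When $|W|=n$ it has reached a vertex $v$, and it resets $W$ to $\mathcal A^+(v)$. It starts from an interior point with $W=\emptyset$. Consecutive vertices of SP are thus joined by ascent steps.

## 3 Deterministic lower bounds

### 3.1 Key lemmas

We first describe cubes whose multipliers can be programmed. Take *switches* $1,\dots,n$, numbers $c_l$, and numbers $M_{li}$ for $i<l$ with $|M_{li}|\le2$. A *state* $\xi\in\{0,1\}^n$ says which switches are *off* (0) and which are *on* (1). In each state, define the *gain* $g_l$ and the *output* $o_l$ of switch $l$ recursively by

$$g_l=c_l+\sum_{i<l}M_{li}o_i,\qquad o_l=\xi_lg_l. \tag{3}$$

To specify the data it suffices to give each gain as an affine function of earlier outputs. The associated LP maximizes $c^Ty$ over

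$$Q=\{y:0\le y_i\le r_i(y)\text{ for all }i\},\qquad r_i(y)=8^{n-i}+\sum_{l>i}M_{li}y_l .$$

**Lemma 1.**

1. *If $0\le y_l\le r_l(y)$ for all $l>i$, then $\frac12 8^{n-i}<r_i(y)<\frac32 8^{n-i}$.*
2. *The vertices of $Q$ are the points $v(\xi)$ defined by $y_i=\xi_ir_i(y)$ for all $i$. They are nondegenerate. The active constraint of switch $i$ has multiplier $g_i$ if the switch is on, and $-g_i$ if it is off.*

**Proof:** By backward induction, $|r_i(y)-8^{n-i}|\le 3\sum_{l>i}8^{n-l}<\frac12 8^{n-i}$. Hence at most one constraint of each switch is tight at any point of $Q$. Every choice of one constraint per switch gives a triangular system with a feasible solution. The multipliers are as stated because, by (3),
$$\sum_{i\text{ on}}g_i\Big(y_i-\sum_{l>i}M_{li}y_l\Big)+\sum_{i\text{ off}}(-g_i)(-y_i)=\sum_l\Big(g_l-\sum_{i<l}M_{li}o_i\Big)y_l=c^Ty.\qquad\square$$

Call a switch *unstable* if its active constraint has a negative multiplier.

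A *timer* of length $\ell$ consists of consecutive switches, numbered $a=1,\dots,\ell$, with gains
$$g_a=q-1+a\lambda-\sum_{a'<a}o_{a'} .$$
The sum runs over the same timer. The *input* $q$ and the *slope* $\lambda$ are affine functions of outputs that precede the timer. A timer is *full* if all its switches are on and *empty* if all are off.

**Lemma 2.** *If switch $a$ of a timer is on, then $\sum_{a'\le a}o_{a'}=q-1+a\lambda$. For any switch $a$, if $a'$ is the last switch before $a$ that is on, then $g_a=(a-a')\lambda$. If there is no such switch, then $g_a=q-1+a\lambda$.*

**Proof:** The first statement is the equation $o_a=g_a$. The other two follow by substitution. $\square$

We will use timers in three modes, whose properties follow from Lemma 2.

- *Filling* ($\lambda>0$ and $q>1-\lambda$). All gains are positive.
- *Draining* ($\lambda>0$ and $q<1-\ell\lambda$). The gains are negative up to and including the first switch that is on, and positive after it. If the timer is empty, all gains are negative.
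- *Clearing* ($\lambda<0$ and $q\le1$). All gains are negative.

Thus a timer can fill or clear in parallel, but it drains only one switch at a time.

### 3.2 The framework of the construction

Fix integers $k,D\ge1$ and put
$$p=\lceil\log_2(D+1)\rceil,\quad B=2^p,\quad L=(p+3)D,\quad \varepsilon=\frac1{4(p+2)(k+1)L},\quad \delta=\frac{\varepsilon}{16B}.$$
There are three groups of switches, in the following order. A counter supplies the exponential length. A clock restarts whenever the counter is decremented. Guards, driven by the clock, hide the counter's shortcuts.

**The counter.** Its switches are $Z_k,\dots,Z_1$, in this order. Put $w_j=1-\sum_{l\ge j}o_{Z_l}$, so that $w_{k+1}=1$, and give $Z_j$ the gain $2w_{j+1}-1$. Then $w_j=w_{j+1}$ if $Z_j$ is off, and $w_j=1-w_{j+1}$ if it is on. Hence $w_j\in\{0,1\}$, the multiplier of $Z_j$ in $Q$ is $1-2w_j$, and flipping $Z_j$ complements $w_1,\dots,w_j$.

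Let $N=\sum_{j=1}^kw_j2^{j-1}$. Flipping $Z_j$ for the least $j$ with $w_j=1$ decreases $N$ by one. This is the Klee–Minty counter.

**The clock.** It consists of two timers $C_0,C_1$ of length $B$ and slope $\delta$, with inputs $w_1$ and $1-w_1$. In every state one of them is draining and the other is filling. The first switch of the draining timer that is on, if there is one, is the *hand*. Switch $a$ of either timer has *position* $a-1\in\{0,\dots,B-1\}$.

For a set $S$ of clock switches, let $q_S=-\sum_{a\in S}o_a$. Let $\chi_S$ be 1 if there is a hand and it lies in $S$, and 0 otherwise. By Lemma 2, after adding 1 to the output of the hand, the outputs in each clock timer are nonnegative and sum to at most $B\delta$. Therefore

$$\chi_S-\varepsilon/8\le q_S\le\chi_S. \tag{4}$$

For $0\le i<p$, let $S_i$ be the set of clock switches whose position has binary digit $i$ equal to 0. Let $\mathcal S$ consist of the $p+2$ sets $C_0,C_1,S_0,\dots,S_{p-1}$.

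**The guards.** For each *level* $j=1,\dots,k$ and each $S\in\mathcal S$ there is a timer $T_{j,S}$ of length $L$, with input $q_S$ and slope
$$\lambda_j=\varepsilon\Big(q_{C_0\cup C_1}+(1-w_j)+\sum_{l<j}w_l-\frac12\Big).$$
The switches of these timers are the *guards* of level $j$.

All coefficients of outputs in these gains have absolute value at most 2, as required. The number of switches is

$$n=k+2B+k(p+2)(p+3)D=O(kD\log^2 2D). \tag{5}$$

Say that level $j$ is *due* if there is no hand and $j$ is the least index with $w_j=1$.

**Lemma 3.** *If level $j$ is due, all its timers are clearing. Otherwise $T_{j,S}$ is filling if $\chi_S=1$ and draining if $\chi_S=0$. No gain is zero in any state.*

**Proof:** The integer $\chi_{C_0\cup C_1}+(1-w_j)+\sum_{l<j}w_l$ lies between 0 and $k+1$, and it is zero exactly when $j$ is due. By (4), $\lambda_j<0$ in that case, and $\varepsilon/4\le\lambda_j\le(k+1)\varepsilon$ otherwise. The modes now follow from (4) and $L(k+1)\varepsilon<1$. The gains are nonzero in each mode, and those of the counter are $\pm1$. $\square$

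So far the guards have no influence on the counter. We create this influence by enlarging $Q$. Let $s_j^0=y_{Z_j}$ and $s_j^1=r_{Z_j}(y)-y_{Z_j}$ be the two slacks of $Z_j$. For each guard $i$ of level $j$, replace the constraint $y_i\le r_i(y)$ by the pair

$$y_i\le r_i(y)+2s_j^0,\qquad y_i\le r_i(y)+2s_j^1. \tag{6}$$

Add the constraint $\sum_iy_i\le8^n$, which by Lemma 1 is strict on $Q$. This defines a polytope $P\supseteq Q$ with at most $3n$ constraints. After multiplication by $1/\delta$, all the data are integers with $O(n)$ bits. From now on, multipliers and instability refer to $P$.

Say that level $j$ is *covered* if one of its timers is neither empty nor filling.

**Lemma 4.** *Every $v(\xi)$ is a nondegenerate vertex of $P$, with one active constraint per switch. Clock switches and guards have the same multipliers as in $Q$. The multiplier of $Z_j$ is positive if $w_j=0$ or level $j$ is covered. It is $-1$ if $w_j=1$ and all guards of level $j$ are off.*

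**Proof:** At $v(\xi)$, one of $s_j^0,s_j^1$ is zero and the other is positive. Write $s_j$ for the slack that vanishes. One constraint in (6) is then strict, and the other is tight exactly when guard $i$ is on. So the active slack functions of $P$ arise from those of $Q$ by adding $2s_j$ to the slack of each guard of level $j$ that is on. They remain linearly independent.

Up to a constant, the objective is minus the sum of the active slacks weighted by their multipliers. The substitution therefore changes only the multiplier of $Z_j$, which becomes
$$1-2w_j-2G_j,$$
where $G_j$ is the total output of the guards of level $j$.

An empty timer contributes 0 to $G_j$. By Lemma 2 and (4), a nonempty timer $T_{j,S}$ contributes at most
$$\chi_S-1+L(k+1)\varepsilon=\chi_S-1+\frac1{4(p+2)}.$$
Hence $G_j\le\frac14$ always. A timer that is not filling has $\chi_S=0$, so $G_j\le-\frac34$ if level $j$ is covered. The claims follow. $\square$

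The polytope $P$ may have many other vertices. The next lemma will show that a prompt run never meets them.

**Lemma 5.** *Fix a state $\xi$ and a set $U$ of switches. Suppose that whenever $Z_j\in U$, all guards of level $j$ are off and lie outside $U$. Let $F$ be the face of $P$ on which the active constraints of the switches outside $U$ stay tight. Then $F$ is the face of $Q$ whose vertices are obtained from $\xi$ by flipping subsets of $U$.*

**Proof:** If $Z_j\notin U$, then $s_j=0$ on both faces. There (6) is equivalent to $y_i\le r_i(y)$, with the same meaning of tightness. If $Z_j\in U$, the guards of level $j$ are held at $y_i=0$ on both faces. It remains to check that these guards satisfy $y_i\le r_i(y)$ on $F$. This follows by backward induction on $i$, since Lemma 1 gives $r_i(y)>0$. $\square$

### 3.3 Worst-case complexity of prompt algorithms

Let $v_0$ be the vertex at which the counter switches are off and all other switches are on. Here $N=2^k-1$.

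**Theorem 1.** *For all $k,D\ge1$, the LP $\max\{c^Ty:y\in P\}$ has $n=O(kD\log^2 2D)$ variables, at most $3n$ constraints, and (after scaling) integer coefficients of $O(n)$ bits. Moreover:*

1. *Every $D$-prompt run from $v_0$ satisfies Assumption 1 and has at least $2^k$ steps.*
2. *An improving path of at most $2n$ edges leads from $v_0$ to the optimum.*

**Proof:** Fix a $D$-prompt run. We prove the following by induction on the time $t$.

> $(*)$ The vertex $v_t$ is a vertex of $Q$. Every level $j$ with $w_j=1$ is either covered, or is due and has all its guards off.

Suppose $(*)$ holds at some time. By Lemmas 3 and 4, no multiplier is zero. A counter switch can be unstable only if its level is due and its guards are off, and these guards are then stable because their timers are clearing. Lemma 5 therefore applies to the set of unstable switches. The next step flips a nonempty subset of them and leads to a vertex of $Q$.

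A switch that is not flipped keeps the same active constraint. For guards this holds because $Z_j$ flips only when its guards are off. So by promptness, a switch that is unstable at $D+1$ consecutive times is flipped in between. As long as $(*)$ has held at all earlier times, we obtain two rules.

- **(a)** In one step, a draining timer turns at most one switch off. A filling timer turns none off, and a clearing timer turns none on.
- **(b)** A timer that is filling at times $\tau,\dots,\tau+D$ is full at time $\tau+D$. One that is clearing at these times is empty at time $\tau+D$.

A *round* is a maximal interval of times with the same value $N\ge1$. In a given round, let $C$ be the draining clock timer and $C'$ the filling one. Along with $(*)$, we prove that the following holds at the first time $t_0$ of each round.

> $(**)$ The timer $C$ is full. For each $j$ with $w_j=1$, at least $L-2D$ switches of $T_{j,C'}$ are on.

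This is true at $v_0$. Assume it at $t_0$. The round has two parts.

*While there is a hand.* No level is due, so no timer is clearing. The switches of $C$ that are on form a final segment, and the hand is the only unstable switch of $C$. The hand therefore takes the positions $0,\dots,B-1$ in turn, staying at each for between 1 and $D$ times. Write $h(\tau)$ for its position at time $\tau$. Let $t$ be a time in this part and let $w_j=1$. We must show that level $j$ is covered.

If $t-t_0<(p+1)D$, then by $(**)$ and (a) the timer $T_{j,C'}$ has at least $L-2D-(t-t_0)>0$ switches on. It is draining, so level $j$ is covered.

Now let $t-t_0\ge(p+1)D$. For $e=1,\dots,p+1$ we have $h(t-eD)<h(t)$. Consider the highest binary digit in which these two numbers differ. There are only $p$ digits, so two values $e<e'$ give the same digit $i$. The numbers $h(t-e'D)$ and $h(t-eD)$ agree in all digits above $i$, and both have digit $i$ equal to 0. Hence every number between them has digit $i$ equal to 0. Digit $i$ of $h(t)$, however, is 1.

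It follows that $T_{j,S_i}$ was filling from time $t-e'D$ to time $t-eD$, and by (b) it was then full. Since $eD\le pD<L$, rule (a) shows that it is not empty at time $t$. It is draining at time $t$, so level $j$ is covered.

*After the hand disappears.* Let $t_1$ be the first time in the round without a hand. Since $t_1\ge t_0+B>t_0+D$, rules (a) and (b) show that $C'$ and all the timers $T_{j,C}$ are full at time $t_1$. Let $j^*$ be the level that is now due.

For $j\ne j^*$, the timer $T_{j,C}$ is draining for the rest of the round. During the first $2D$ steps of this part it keeps at least $L-2D>0$ switches on, so these levels stay covered. Level $j^*$ is clearing. It is covered until all its guards are off, which happens by time $t_1+D$. From then on $Z_{j^*}$ is unstable, so it has been flipped by time $t_1+2D$. Thus $(*)$ holds throughout the round, and the round ends with $N$ decreased by one.

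No clock switch is unstable in this second part. The flip complements $w_1$, so $C$ and $C'$ exchange roles, and the new draining clock timer is full. After the flip $w_{j^*}=0$, and every other level has at least $L-2D$ switches on in the timer $T_{j,C}$ just considered. This is $(**)$ for the next round.

Once $N=0$, all $w_j$ vanish and $(*)$ persists. Before that, every vertex has an unstable switch, so the run cannot end. There are $2^k-1$ rounds, each of at least $B+1\ge3$ steps. This proves statement 1.

For statement 2, flip one switch at a time, using Lemma 5. First drain the draining clock timer. Now every guard timer is draining or clearing, so we can empty each of them from its first switch onwards. Then $Z_k$ has multiplier $-1$, and flipping it gives $N=0$. Finally drain one clock timer and fill the other. All multipliers are now positive. We have used $3B+1$ edges and one more for each guard, which is at most $2n$. $\square$

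For $D=1$, equation (5) gives $n=13k+4$.

**Corollary 1.** *There are LPs with $n=13k+4$ variables, at most $3n$ constraints, and a starting vertex from which BottomTop, and every other 1-prompt algorithm, takes at least $2^{(n-4)/13}$ iterations.*

For general $n$ and $D$, take the largest $k$ that fits and pad with variables $0\le y\le1$ that start at their optimal bound. This gives $2^{\Omega(n/(D\log^2 2D))}$ iterations, which is superpolynomial when $D=o(n/\log^3n)$.

Some restriction on $D$ is needed, because any improving path of at most $D$ edges to the optimum is itself a $D$-prompt run. For the same reason, instances with $D/m\to\infty$ on which every $D$-prompt run is longer than $D$ would have superlinear monotone diameter. We know of no such polytopes.

### 3.4 The Sequential Projection algorithm

**Theorem 2.** *For every $n\ge2$ there are a linear image of the $n$-dimensional Klee–Minty cube and an interior starting point from which SP visits $2^n-1$ vertices, however it breaks ties among blocking constraints.*

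**Proof:** Maximize $y_n$ subject to $y_{j-1}\le y_j\le3^j-y_{j-1}$ for $j=1,\dots,n$, where $y_0=0$. Put
$$u(y)=2^ny_n-\sum_{l<n}2^ly_l,\qquad \|y\|^2=u(y)^2+4^{-n}\sum_{l<n}y_l^2 .$$
This is the Euclidean norm in the coordinates $(2^{-n}y_1,\dots,2^{-n}y_{n-1},u(y))$, in which we run SP.

At a vertex, let $\xi_j=1$ if the upper bound on $y_j$ is tight and $\xi_j=0$ otherwise. Put $\gamma_l=\prod_{i>l}(1-2\xi_i)$. Edge $j$ is parallel to the vector $e^j$ with entries $e^j_l=\gamma_l$ for $l\ge j$ and $e^j_l=0$ for $l<j$. It is improving exactly when $\gamma_{j-1}=1$, and it then leaves the vertex in the direction $e^j$. Traversing it changes the status of edges $1,\dots,j$. As in Section 3.2, the path from the origin that always takes the lowest improving edge visits every vertex. We show that SP follows this path.

Suppose the active constraints outside the working set correspond to improving edges $j_1<\dots<j_s$, with $s\ge2$. Put $t_a=u(e^{j_a})$, so that $2\le t_a\le2^{n+1}$. Since $\gamma_{j_{a+1}-1}=1$,
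$$\Delta_a:=t_{a+1}-t_a=\sum_{l=j_a}^{j_{a+1}-1}2^l\gamma_l\ge2 .$$
Write the direction (2) as $d=\sum_a\alpha_ae^{j_a}$ with $\sum_a\alpha_a=1$. Put $\beta_a=\alpha_1+\dots+\alpha_a$ and $\ell_a=j_{a+1}-j_a$. Then
$$u(d)=t_s-\sum_{a<s}\Delta_a\beta_a,\qquad \|d\|^2=u(d)^2+4^{-n}\Big(\sum_{a<s}\ell_a\beta_a^2+n-j_s\Big).$$
Minimizing over $\beta_1,\dots,\beta_{s-1}$ gives $\beta_a=4^n\Delta_au(d)/\ell_a$, and hence
$$0<u(d)=\frac{t_s}{1+4^n\sum_{a<s}\Delta_a^2/\ell_a}<2 .$$
So $\alpha_1=\beta_1>0$. Also $u(d)=\sum_a\alpha_at_a$ is smaller than every $t_a$, so some $\alpha_a$ is negative. The step therefore has length zero, and the constraint added is not that of edge $j_1$. This repeats until only edge $j_1$ remains, and SP traverses it.

Finally, start at an interior point very near the origin, where all $n$ edges are improving. The same computation shows that each of the first $n-1$ directions moves away from $y_1=0$ and towards another constraint through the origin. There are finitely many possible directions, so all these steps stay near the origin if the starting point is near enough. SP thus arrives on edge 1 and follows it to the second vertex of the path. $\square$

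## 4 The randomized algorithm

The RSP algorithm has an integer threshold $K\ge1$. Whenever it reaches a vertex with more than $K$ negative multipliers, it picks a random active constraint and recursively optimizes over that facet. In [16] the recursive call starts from the current vertex. As this is not an interior point, we take the call to resume the main loop there. In the following description, $J$ is the set of constraints fixed by the pending calls.

> **Algorithm RSP$(J,v)$**
>
> 1. If $\mathcal A^-(v)\subseteq J$, return $v$.
> 2. Replace $v$ by another vertex of $F_{J\cup\mathcal A^+(v)}$.
> 3. If $|\mathcal A^-(v)\setminus J|>K$, choose $i\in\mathcal A(v)\setminus J$ uniformly at random and replace $v$ by RSP$(J\cup\{i\},v)$. Go to Step 1.

In [16], Step 2 is carried out by projections. We allow any *direction rule* for this step. The rule may be randomized and may depend on the instance and the whole past, but it does not know the future random choices of Step 3. An iteration is an execution of Step 2.

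### 4.1 The instance

Fix $k\ge2$ and put $R=52k^2$. Identify the plane with $\mathbb C$, with its real inner product $\langle\cdot,\cdot\rangle$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\nu=2+\mathrm i\sqrt3$. The polyhedron $G$ has variables $z\in\mathbb C$ and $u_1,\dots,u_{3R+2}\in\mathbb R$, and the following constraints, where $\sigma\in\mathbb Z_3$:

$$\begin{aligned}
&\text{sides:}&&\langle\omega^\sigma\nu,\,z-\omega^\sigma\rangle\le0,\qquad\langle\omega^\sigma\bar\nu,\,z-\omega^\sigma\rangle\le0;\\
&\text{ramps:}&&u_a\le\langle\omega^\sigma,\,\omega^\sigma-z\rangle-\tfrac a{2R}\qquad(1\le a\le R);\\
&\text{caps:}&&u_a\le0\qquad(1\le a\le3R+2).
\end{aligned}$$

The caps with $a>R$ are *padding*. They make the number of constraints, $6R+8$, twice the dimension.

The sides define a hexagon with corners $\omega^\sigma$ and $-\frac45\omega^\sigma$. The chords $\langle\omega^\sigma,\omega^\sigma-z\rangle=a/(2R)$ cut nested triangles off the corner $\omega^\sigma$. We call the largest of these triangles *well* $\sigma$. The three wells are disjoint.

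At a vertex of $G$ each $u_a$ is as large as possible, and $z$ is a corner of the hexagon or an end of a chord. All these vertices are nondegenerate. The bounded edges of $G$ project to pieces of sides or to chords. Along an unbounded edge, one $u_a$ decreases and $z$ is constant. A vertex in well $\sigma$ has *distance* 0 if $z=\omega^\sigma$, and distance $a$ if it lies on chord $a$.

Take $k$ copies of $G$, called *levels*, with plane variables $z_1,\dots,z_k$, and put $z_0=0$. In the sides and ramps of level $j$ that have index $\sigma$, replace $z$ by
$$z_j-\kappa\,\omega^{-\sigma}z_{j-1}.$$
The objective is $\langle\phi,z_k\rangle$ plus $\eta$ times the sum of all the $u$-variables. Here $\kappa,\eta>0$ and $|\arg\phi|<\arg\nu$, so $\langle\phi,z\rangle$ is maximized over the hexagon only at the corner 1. This LP has $n=k(3R+4)=\Theta(k^3)$ variables and $m=2n$ constraints.

**Lemma 6.** *For suitable $\phi,\kappa,\eta$, the vertices of this LP correspond to the $k$-tuples of vertices of $G$, and all satisfy Assumption 1. At each vertex there are vectors $\phi_k=\phi,\phi_{k-1},\dots,\phi_1$, where $\phi_j$ depends only on the levels above $j$, such that:*

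1. *An edge of level $j$ is improving exactly when the corresponding edge of $G$ increases $\langle\phi_j,z\rangle$. This function is not constant on any bounded edge of $G$.*
2. *If level $j$ is in well $\sigma$, then $\phi_{j-1}=\kappa\,\omega^\sigma\phi_j$.*

**Proof:** For bounded $z_{j-1}$, level $j$ is $G$ with its right-hand sides perturbed by $O(\kappa)$. For small $\kappa$ it has the same feasible bases as $G$, all nondegenerate, and $z_j$ is again bounded. A feasible point thus has at most $\dim G$ tight constraints in each level, and a vertex has a basis of $G$ in each level. Conversely, any tuple of feasible bases can be solved from level 1 upwards.

With the basis of level $j$ fixed, its $u$-variables are constant and $z_j$ is an affine function of $z_{j-1}$. In well $\sigma$, the linear part of this function is multiplication by $\kappa\omega^{-\sigma}$. At the corner between wells $\sigma$ and $\sigma+1$, it is $\kappa$ times an invertible map, because $\omega^{2\sigma}\nu$ and $\omega^{2\sigma+2}\bar\nu$ are not parallel. Define $\phi_{j-1}$ by applying the transpose of this linear part to $\phi_j$. This gives statement 2.

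Along an edge of level $j$, the objective changes by $\langle\phi_j,\Delta z_j\rangle$ plus $\eta$ times the change in the $u$-variables of that level. Each $\phi_j$ is a positive multiple of the image of $\phi$ under one of finitely many invertible maps. So we can choose $\phi$ such that no $\phi_j$ is orthogonal to a side or a chord. For small $\eta$, the first term then decides the sign on every bounded edge, while unbounded edges strictly decrease the objective. $\square$

In the basis $1,\mathrm i\sqrt3$ of the plane, all the data can be taken rational.

### 4.2 Expected worst-case complexity

Let $J$ contain no side, let $F_J\neq\emptyset$, and let $v^*(J)$ be the optimal vertex of $F_J$. A level is *locked* if $J$ contains one of its ramps. It then lies in the well of that ramp at every vertex of $F_J$. The other levels are *free*.

By Lemma 6, $v^*(J)$ is found by optimizing the levels from the top down. The face of a free level projects onto the hexagon, possibly with its corners $\omega^\sigma$ cut off along chords. So if $\phi_j$ is a positive multiple of $\omega^\gamma\phi$, a free level $j$ lies in well $\gamma$. It has distance 0 if $J$ contains only padding from this level.

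Write $\sigma_j$ for the well of level $j$. Whether the level is free or locked, $\phi_{j-1}$ is then a positive multiple of $\omega^{\gamma+\sigma_j}\phi$. Hence at $v^*(J)$ every level lies in a well, and consecutive free levels $j>j'$ satisfy

$$\sigma_{j'}=2\sigma_j+\sum_{j'<l<j}\sigma_l\pmod3. \tag{7}$$

**Definition 3.** Let $J$ contain no side and let $v$ be a vertex of $F_J$. The pair $(J,v)$ is an *$(s,d)$-configuration* if there are at least $s$ free levels, and the set $S$ of the $s$ lowest has these properties:

1. $J$ contains only padding from the levels of $S$.
2. At $v$, each level of $S$ lies in a well at distance at most $d$, and consecutive members of $S$ satisfy (7).
3. No level of $S$ lies in the same well at $v$ as at $v^*(J)$.

The sum in (7) is determined by $J$, and doubling is a bijection of $\mathbb Z_3$. Given property 2, therefore, property 3 holds for all levels of $S$ as soon as it holds for one.

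**Lemma 7.** *Let $s\ge1$ and $d<R$. Step 2 takes an $(s,d)$-configuration to an $(s,d+1)$-configuration. If $|\mathcal A^-(v)\setminus J|<s$, it takes it to an $(s,d)$-configuration.*

**Proof:** At distance $a<R$, ramp $a+1$ of the well is active. Its multiplier is positive, since dropping it gives an unbounded edge. It stays tight, so the level stays in its well at distance at most $a+1$.

If $|\mathcal A^-(v)\setminus J|<s$, some level $j\in S$ has no improving edge. Then $\langle\phi_j,z\rangle$ is maximized over the hexagon only at $\omega^{\sigma_j}$. By (7) and Lemma 6, the vectors $\omega^{-\sigma_l}\phi_l$ for $l\in S$ are positive multiples of one another, so the same is true for every level of $S$. Moving along a side away from the corner of the well is therefore not improving in any of these levels. At distance 0 both sides stay tight, and at distance $a\ge1$ ramp $a$ stays tight. No distance increases. $\square$

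Put $f(0)=0$, $f(s)=1$ for $1\le s\le K$, and
$$f(s)=f(s-1)+\frac1{2s}\sum_{r<s}f(r)\quad(s>K),\qquad\qquad\psi(s,d)=1-\frac{2s(d+12k)}R .$$
By the choice of $R$, we have $\psi(s,1)\ge\frac12$ for all $s\le k$.

**Lemma 8.** *Suppose a call of RSP reaches Step 3 in an $(s,d)$-configuration $(J,v)$. Whatever the past and the direction rule, the expected number of further iterations before this call returns, including those in its recursive calls, is at least $\psi(s,d)f(s)$.*

**Proof:** We use downward induction on the objective value of $v$. By Lemma 7, the induction hypothesis has the following consequence. A call that is at Step 1 in an $(s',d')$-configuration with $d'<R$, at a vertex at least as good as $v$, makes at least $\psi(s',d'+1)f(s')$ further iterations in expectation.

The lemma is trivial if $s=0$ or $\psi(s,d)\le0$. If $1\le s\le K$, it holds because $v\ne v^*(J)$. So assume that $s>K$ and $\psi(s,d)>0$, which implies $d<R/2$. If Step 3 makes no recursive call, the second part of Lemma 7 and the induction hypothesis finish the proof.

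Otherwise Step 3 chooses a constraint $i$. Put $J'=J\cup\{i\}$. The remaining work consists of a call that starts at $(J',v)$, followed by the continuation from $(J,v^*(J'))$. There are three kinds of choices.

*(i) A side, or a ramp or cap with index $a\le d$ in a level of $S$.* There are at most $2k+s(d+1)$ such choices. We use the lower bound 0.

*(ii) A ramp with index $a>d$ in a level $j\in S$.* There are exactly $R-d$ such choices for each $j\in S$. Level $j$ becomes locked, and adding the two equations (7) that involve $j$, when both exist, shows that (7) holds at $v$ for $S\setminus\{j\}$. The optimal wells of the levels above $j$ do not change.

Let $\sigma$ be the well of level $j$ at $v$, and let $\gamma\ne\sigma$ be its well at $v^*(J)$. If $S$ has a next level below $j$, its wells at $v$, $v^*(J')$ and $v^*(J)$ are, respectively,
$$2\sigma+\Sigma,\qquad\gamma+\sigma+\Sigma,\qquad2\gamma+\Sigma,$$
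where $\Sigma$ is the sum in (7). These are distinct modulo 3.

It follows that $(J',v)$ is an $(s-1,d)$-configuration. Also $(J,v^*(J'))$ is an $(r,0)$-configuration, where $r$ is the number of levels of $S$ below $j$. Averaging over $j$, the expected work is at least
$$\psi(s-1,d+1)f(s-1)+\frac1s\sum_{r<s}\psi(r,1)f(r)\ \ge\ \psi(s-1,d+1)f(s).$$

*(iii) Any other constraint.* There are at most $n\le4kR$ such choices. The set $S$ still consists of the $s$ lowest free levels. If property 3 holds for $J'$, then $(J',v)$ is an $(s,d)$-configuration. If it fails, the levels of $S$ lie in the same wells at $v^*(J')$ as at $v$, so $(J,v^*(J'))$ is an $(s,0)$-configuration. In either case the expected work is at least $\psi(s,d+1)f(s)$.

We compare these bounds with $\psi(s,d)f(s)$. We have
$$\psi(s-1,d+1)-\psi(s,d)\ge\frac{2(d+11k+1)}R,\qquad\psi(s,d)-\psi(s,d+1)=\frac{2s}R .$$
In units of $f(s)$, the choices (ii), of which there are at least $sR/2$, have a total surplus of at least $s(d+11k+1)$. The choices (i) and (iii) have a total deficit of at most
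$$2k+s(d+1)+8ks\le s(d+10k+1).$$
The average over all choices is therefore at least $\psi(s,d)f(s)$. $\square$

**Theorem 3.** *For every $k\ge2$ there is an LP with $n=\Theta(k^3)$ variables and $2n$ constraints, and a starting vertex, with the following property. For every threshold $1\le K\le k/2$ and every direction rule, RSP takes $2^{\Omega(\sqrt k)}=2^{\Omega(n^{1/6})}$ iterations in expectation.*

**Proof:** Let $v_0$ be the vertex with all distances 0, $\sigma_k=1$ and $\sigma_{j-1}=2\sigma_j$. At the optimum, level $k$ is in well 0, so $(\emptyset,v_0)$ is a $(k,0)$-configuration. By Lemmas 7 and 8, the expected number of iterations is at least $f(k)/2$, whether we enter at Step 1 or at Step 3.

The function $f$ is nondecreasing. Put $w=\lceil2\sqrt k\rceil$ and let $K\le s\le k-2w$. For each $t$ with $s+w<t\le s+2w$, we have $f(t)-f(t-1)\ge wf(s)/(2k)$. Summing gives $f(s+2w)\ge3f(s)$. Hence $f(k)\ge3^{\lfloor(k-K)/(2w)\rfloor}=2^{\Omega(\sqrt k)}$. $\square$

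The algorithm of [16] begins at an interior point, so we must still lead it to $v_0$.

**Corollary 2.** *Fix $K$. With Euclidean projections, an interior starting point, and recursive calls as above, RSP needs $2^{\Omega(n^{1/6})}$ expected iterations on some instances with $m=2n$. Thus the bounds of Theorems 9 and 10 of [16] do not hold for this algorithm.*

**Proof:** Theorem 3 is unaffected by a linear change of variables. Choose faces $F_0\supset F_1\supset\dots\supset F_n=\{v_0\}$, where $F_i$ has codimension $i$ and the objective decreases from $v_0$ along the edge $F_{n-1}$.

Put $x_n=v_0$. Going backwards, choose $x_i$ in the relative interior of $F_i$ with $c^Tx_i<c^Tx_{i+1}$. This is possible because $x_{i+1}$ does not minimize the objective over $F_i$. Let $d_i$ be the multiple of $x_{i+1}-x_i$ with $c^Td_i=1$. Then $d_i,\dots,d_{n-1}$ form a basis for the directions of $F_i$.

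Choose coordinates in which $d_i$ is the sum of the first $i+1$ unit vectors. The shortest vector in the affine hull of $d_i,\dots,d_{n-1}$ is then $d_i$. By (2), the projections started at $x_0$ pass through $x_1,\dots,x_n=v_0$. $\square$

## 5 Quadratic programming

In the QP version of the algorithm in [16], each major iterate is a feasible point that maximizes the objective over $H_W$ for the current working set $W$. Multipliers are defined from the gradient at that point.

Define a *QP run* to be a sequence of distinct points of this kind that ends at the optimum, in which each working set contains the constraints that had positive multipliers at the previous point. Promptness is defined as before.

**Corollary 3.** *Let $P$, $c$ and $v_0$ be as in Theorem 1. For all sufficiently small $\zeta>0$, every $D$-prompt QP run from $v_0$ for the strictly concave problem $\max\{c^Ty-\zeta\|y\|^2:y\in P\}$ has at least $2^k$ steps.*

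**Proof:** If $c^Ty$ is not constant on $H_W$, the maximizer over $H_W$ tends to infinity as $\zeta\to0$. Since $P$ is bounded, all such maximizers are infeasible for small $\zeta$. For small $\zeta$, also, every nonzero LP multiplier at a vertex $v(\xi)$ keeps its sign in the QP.

Suppose that the run up to $v_t$ consists of ascent steps and is $D$-prompt for the LP. By the proof of Theorem 1, the LP multipliers at $v_t$ are nonzero and $F^+(v_t)$ is a face of $Q$. The next iterate lies in a face $F_W$ of $F^+(v_t)$ on which $c^Ty$ is constant. By Lemmas 1 and 3, $c^Ty$ is not constant on any edge of $Q$, so $F_W$ is a vertex. The step is thus an ascent step. Negative LP multipliers are negative in the QP, so the longer run is again $D$-prompt for the LP. The result follows by induction from Theorem 1. $\square$

## 6 Conclusion

Moving through ascending faces does not by itself give a fast algorithm. On the instances of Theorem 1, a run from $v_0$ of polynomial length must leave some constraint with a negative multiplier for $\Omega(n/\log^3n)$ consecutive iterations when $D$ is chosen of that order with a small enough constant. RSP does postpone constraints, by fixing them during its recursive calls. Theorem 3 shows that choosing them uniformly at random is not enough, even with the best possible steps in between.

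Our bounds concern specified starting points, and algorithms that drop only constraints with negative multipliers. Two questions remain open. The first is whether the factor $\log^2 2D$ in Theorem 1 can be removed. The second is whether every LP has a run of polynomial length from every vertex when no promptness is required. This is a weakening of the monotone polynomial Hirsch conjecture.
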